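\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pmax}{p_{\max}}

\begin{document}

\title{Non-Preemptive Soft Real-Time Scheduling on Heterogeneous Multiprocessors: An Exact Condition for No Utilization Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On identical processors, every feasible sporadic task system can be scheduled non-preemptively with bounded response times. On processors of different speeds, no work-conserving scheduler achieves this. We determine what arbitrary non-preemptive schedulers can achieve. Fix an unrelated multiprocessor with rational speeds, and fix the task utilizations. Response times can be bounded for every choice of real periods if and only if some feasible fractional assignment has no fractional share that joins an always-busy task to an always-busy processor. If this condition holds, an online scheduler guarantees a bound linear in the largest period $\pmax$, even when every processor is fully loaded. If it fails, almost every choice of periods is unschedulable, and rational periods admit no bound linear in $\pmax$. For $m$ uniform processors, we show that the best worst-case response time of the $m$ heaviest tasks grows linearly in an explicit parameter of the utilizations, up to constants that depend only on the platform. Finally, at load $\rho<1$ on any uniform multiprocessor, we obtain the bound $6\rho\,\pmax/(1-\rho)$, whose order is optimal as $\rho\to1$.
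\end{abstract}

\section{Introduction}

A soft real-time (SRT) system asks only that response times be bounded. In return, one hopes to use the whole capacity of the platform with a cheap scheduler. The cheapest way to execute a job is \emph{non-preemptively}, from start to finish on one processor. On identical processors this costs no capacity~\cite{DA}.

Tong and Liu~\cite{TL} asked whether heterogeneous multiprocessors can also be used with no utilization loss, with or without preemption. The preemptive half of their question has since been answered for uniform multiprocessors~\cite{YA17}. For the non-preemptive half, it is known that no work-conserving scheduler is optimal~\cite{YA15}. This leaves open whether the obstacle lies in work conservation or in non-preemptivity itself, and which task systems it affects. We answer both questions, and we allow speeds to depend on the task as well as the processor.

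\paragraph{Key observation.}
Take two processors of speeds 3 and 1, and two tasks of utilization 2 (compare~\cite{YA15}). Neither task can stay on the slow processor, so the two must keep exchanging processors. An exchange wastes capacity unless two jobs end at the same instant, and there is no capacity to waste. Schedulability therefore depends on arithmetic coincidences between the execution costs.

Now divide the same load among three tasks of utilization $4/3$. One task is always resting. It can take over a processor as soon as a job ends there, and an exchange becomes a sequence of such handovers, with no idle time. The processors are fully loaded in both systems. The difficulty in the first is that \emph{a task that can never wait shares a processor that can never wait}. We prove that this is the only obstacle.

\paragraph{Overview of related work.}
The GEDF-H scheduler of Tong and Liu~\cite{TL} applies to uniform multiprocessors. It requires that, for each processor speed, the tasks with utilization above that speed do not outnumber the faster processors. Its processor selection rule may also move a running job, which we forbid. Yang and Anderson proved that preemptive global EDF is SRT-optimal on uniform multiprocessors~\cite{YA17}. Tang, Voronov and Anderson gave polynomial bounds, covered affinity masks~\cite{TVA19}, and treated unrelated multiprocessors with spare capacity~\cite{TVA21}. These schedulers also migrate running jobs.

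Less is known when jobs may not migrate. The closest result is the impossibility theorem for work-conserving schedulers~\cite{YA15}. EDF-sh~\cite{YA14a} migrates tasks only between jobs, but it preempts jobs and restricts task utilizations. Non-preemptive optimality is known when jobs of the same task may run in parallel~\cite{YA14b}, which removes the difficulty above. In packet switching, frames built from matrix decompositions have been used to trade speedup against delay for indivisible packets~\cite{AHK}. We also decompose a matrix into matchings, but we must pass between them with no speedup. Other borrowed tools are credited where they are used.

\paragraph{Contribution.}
We consider implicit-deadline sporadic tasks whose jobs execute in sequence, on processors with rational speeds.
\begin{itemize}
\item Theorem~\ref{thm:main} characterizes the utilization vectors that can be scheduled non-preemptively for all real periods on an unrelated multiprocessor. One online algorithm, NPH (non-preemptive handover), schedules all of them. The converse holds against offline schedules.
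\item Theorem~\ref{thm:uniform} introduces a parameter $\kappa\in[1,\infty]$ for uniform multiprocessors. It gives upper and lower bounds of order $\kappa\,\pmax$ for the $m$ heaviest tasks, with platform-dependent constants. Tong and Liu's requirement is exactly $\kappa=1$, and the condition of Theorem~\ref{thm:main} is exactly $\kappa<\infty$.
\item Theorem~\ref{thm:load} gives the bound $6\rho\,\pmax/(1-\rho)$ on uniform multiprocessors at load $\rho<1$. It does not depend on the speeds or on the numbers of tasks and processors.
\end{itemize}

\paragraph{Organization.}
Sec.~\ref{sec:model} gives the model and the condition, and Sec.~\ref{sec:alg} defines NPH. Sec.~\ref{sec:analysis} proves the characterization. Sec.~\ref{sec:uniform} treats uniform multiprocessors, and Sec.~\ref{sec:concl} concludes. The appendices prove Theorem~\ref{thm:load} and show how to test the condition.

\section{System Model}\label{sec:model}

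There are $n$ tasks $\tau_1,\dots,\tau_n$ and $m$ processors $M_1,\dots,M_m$. Task $\tau_i$ releases jobs at nonnegative times at least $p_i>0$ apart. Each job needs at most $e_i>0$ units of work. The utilization of $\tau_i$ is $u_i=e_i/p_i$, and $\pmax=\max_i p_i$. A job cannot start until its predecessor has completed. Its \emph{response time} is the time from its release to its completion.

On $M_j$, task $\tau_i$ performs $s_{ij}$ units of work per unit time, where $s_{ij}\ge0$ is rational. If $s_{ij}=0$, then $\tau_i$ may not use $M_j$. This is the \emph{unrelated} model. The platform is \emph{uniform} if $s_{ij}=s_j>0$ for all $i$ and $j$.

\begin{definition}
A \emph{share matrix} for $u=(u_1,\dots,u_n)$ is a matrix $x\ge0$, zero wherever $s_{ij}=0$, such that
\[
\sum_j s_{ij}x_{ij}=u_i,\qquad \sum_j x_{ij}\le1,\qquad \sum_i x_{ij}\le1 .
\]
The last two sums are the \emph{loads} of $\tau_i$ and $M_j$. A task or processor of load 1 is \emph{saturated}.
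\end{definition}

Here $x_{ij}$ is the fraction of time that $\tau_i$ spends on $M_j$. With free preemption and migration, a system is feasible exactly when it has a share matrix~\cite{Baruah}. We use the word \emph{feasible} in this sense.

\begin{definition}
A share matrix is \emph{loose} if, whenever $0<x_{ij}<1$, at least one of $\tau_i$ and $M_j$ is unsaturated. For $0<\varepsilon\le1/2$, it is \emph{$\varepsilon$-loose} if in each such case one of the two has load at most $1-\varepsilon$. The vector $u$ is \emph{loose} if it has a loose share matrix.
\end{definition}

Every loose matrix is $\varepsilon$-loose for some $\varepsilon$.

\paragraph{Example 1.}
Let the speeds be 3 and 1. For $u=(2,2)$, the only share matrix has all entries $1/2$, so $u$ is feasible but not loose. For $u=(4/3,4/3,4/3)$, the matrix with all entries $1/3$ is $\frac13$-loose. The second system fills the platform and violates the requirement of~\cite{TL}.

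\paragraph{Model explanation.}
We fix the speeds and $u$, and let the period vector $p$ vary, with $e_i=u_ip_i$. This is the setting of a utilization-based schedulability test. Our upper bounds hold for all sporadic releases. Our lower bounds use only the \emph{periodic instance}, in which $\tau_i$ releases a job of exactly $e_i$ units at times $0,p_i,2p_i,\dots$.

Let $R^*(p)$ be the infimum, over all non-preemptive schedules of this instance, of the supremum of the response times. Call $p$ \emph{generic} if $e_1,\dots,e_n$ are linearly independent over $\mathbb Q$. The other period vectors lie in countably many hyperplanes, so almost every $p$ is generic.

\section{A Non-Preemptive Scheduling Algorithm for Heterogeneous Multiprocessors}\label{sec:alg}

NPH reserves \emph{slots} in advance. A slot of $\tau_i$ on $M_j$ is an interval of length $e_i/s_{ij}$. When it begins, it is given to the oldest released job of $\tau_i$ that has not yet started, if there is one. Unused slot time stays idle. Thus NPH needs no knowledge of future releases or actual execution times, and it is not work-conserving. We describe here how the slots are laid out. The parameters are chosen in Secs.~\ref{sec:upper} and~\ref{sec:uupper}.

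\paragraph{Placements.}
The tasks are partitioned into \emph{servers}. Tasks in one server have the same speeds, and the \emph{rate} of a server is their total utilization. NPH works on a simple bipartite graph. A \emph{real} edge joins a server to a processor that it may use. Any other edge has a dummy endpoint and stands for idle time. Each vertex is declared \emph{rigid} or \emph{flexible}, and no two rigid vertices are adjacent.

The edges are partitioned into \emph{groups}. The edges at a rigid vertex form one group, and an edge with two flexible ends is a group by itself. Fix a \emph{guard time} $G>0$ such that, for every group,
\begin{equation}\label{eq:G}
G\ \ge \sum_{\text{real edges } g \text{ of the group}} (\text{length of the longest slot on } g).
\end{equation}

A \emph{placement} is a matching that covers all rigid vertices. A \emph{move} turns one placement into another. It either replaces the edge at one rigid vertex, or adds or deletes one edge with two flexible ends.

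\paragraph{The timetable.}
Fix a \emph{home} placement $\pi_0$ and a number $h\ge1$. Each placement $\pi$ that we use has a \emph{route} $\pi_0,\pi_1,\dots,\pi_h=\pi$, whose consecutive terms are equal or differ by a move. The \emph{round} of $\pi$ has length $\Lambda$. It holds $\pi_0,\dots,\pi_{h-1}$ for time $G$ each, then $\pi$ for time $\Lambda-2hG$, and then $\pi_{h-1},\dots,\pi_0$ for time $G$ each. We write $\theta=2hG/\Lambda$ and always have $\theta\le1/2$.

Rounds are concatenated according to a probability vector $\lambda$ on placements. By Tijdeman's theorem~\cite{Tij}, they can be ordered so that, for all $\pi$ and $k$, the number of rounds of $\pi$ among the first $k$ is within 1 of $k\lambda_\pi$. The result is the \emph{timetable}. A \emph{piece} is one holding interval together with one edge of the placement held.

A flexible vertex that loses its edge in a move is unmatched in the next placement. This gives the first of two properties.

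\begin{quote}
\textbf{(P0)} Two pieces on different edges with a common flexible endpoint are at least $G$ apart.
\end{quote}

Let $V(t)$ be the work a server would do in $[0,t)$ if it ran throughout its real pieces, and let $\hat s$ be its largest speed. Each kind of round contributes an error of at most $\Lambda\hat s$, and so does the unfinished round. This gives the second property.

\begin{quote}
\textbf{(P1)} If $\lambda$ has at most $K$ nonzero entries, and the server's average speed under $\lambda$ is $w$, then $|V(t)-wt|\le(K+1)\Lambda\hat s$ for all $t$.
\end{quote}

\paragraph{From pieces to slots.}
The $l$th slot of $\tau_i$ has \emph{key} $lp_i$. Each server lists the slots of its tasks by increasing key, and goes through its real pieces in time order. For a piece on edge $g$, it removes slots from the front of the list until the total length of the slots assigned to $g$ is at least the total length of the pieces of $g$ so far. The removed slots, possibly none, form the \emph{batch} of the piece.

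The difference between the two totals is the \emph{excess} of $g$. It is nonnegative and smaller than the longest slot on $g$. Dummy edges have excess 0, and their batches are idle time. Let $\xi(t)$ be the total excess of a group after those of its pieces that end by $t$. The batch of a piece $[a,b)$ of that group is placed in
\[
[\,a+\xi(a),\ b+\xi(b)\,),
\]
which it fills exactly. Rounding to whole jobs therefore inserts no idle time at a rigid vertex.

\section{Schedulability Analysis for NPH}\label{sec:analysis}

The analysis has three steps.
\begin{enumerate}
\item Show that if $u$ is not loose, then no schedule does well near generic periods (Lemma~\ref{lem:nec} in Sec.~\ref{sec:lower}).
\item Show that if $u$ is loose, then some timetable gives each task exactly its utilization, and that this bounds response times (Lemmas~\ref{lem:round}--\ref{lem:suff} in Sec.~\ref{sec:upper}).
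\item Combine the two (Theorem~\ref{thm:main} in Sec.~\ref{sec:exact}).
\end{enumerate}

\subsection{Lower Bound}\label{sec:lower}

The time averages of a good schedule form a share matrix, but that matrix need not be loose. The schedule might pay for rarer and rarer exchanges with idle time of density zero. We therefore first pass to a schedule in which everything that happens at all happens regularly.

\begin{lemma}\label{lem:nec}
Let $p$ be generic. If $p^{(k)}\to p$ and the values $R^*(p^{(k)})$ are bounded, then $u$ is loose.
\end{lemma}

\begin{proof}
Fix a constant $B$. A \emph{trace} for the costs $e_1,\dots,e_n$ consists of numbers $\varphi_i\in[0,e_i]$ and nondecreasing functions $z_{ij}$ on $[0,\infty)$ with $z_{ij}(0)=0$. Writing $W_i=\varphi_i+\sum_j s_{ij}z_{ij}$, we require the following.
\begin{itemize}
\item[(T1)] The functions $\sum_j z_{ij}$ and $\sum_i z_{ij}$ are 1-Lipschitz, and $z_{ij}\equiv0$ if $s_{ij}=0$.
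\item[(T2)] $|W_i(t')-W_i(t)-u_i(t'-t)|\le B$ for all $t,t'$.
\item[(T3)] On each compact interval on which $W_i$ avoids $e_i\mathbb Z$, some $z_{ij}$ has slope 1 throughout.
\end{itemize}
Consider a non-preemptive schedule of a periodic instance with response times at most $R$. Let $\varphi_i=0$, and let $z_{ij}(t)$ be the time that $\tau_i$ spends on $M_j$ before $t$. Then $u_i(t-R)\le W_i(t)\le u_i(t+p_i)$. So each $p^{(k)}$ has a trace, with a common $B$.

By the Arzel\`a--Ascoli theorem, any sequence of traces with convergent positive costs has a subsequence that converges uniformly on compact sets. The limit is a trace for the limit costs. This is clear for (T1) and (T2). For (T3), if the limit $W_i$ avoids the multiples of the cost on a compact interval, then so do all late approximants, and infinitely many of them use the same $j$ there. Hence $p$ has a trace. Restarting a trace at a later time, with $\varphi_i$ reduced modulo $e_i$, also gives a trace.

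The \emph{activities} of a trace are the functions $z_{ij}$ and the idle times $t-\sum_jz_{ij}(t)$ and $t-\sum_iz_{ij}(t)$. All are nondecreasing. Choose a trace for $p$ with the fewest activities that are not identically zero. For each such activity $\alpha$, there is an integer $k\ge1$ with
\begin{equation}\label{eq:regular}
\alpha(t+k)-\alpha(t)\ge1/k\quad\text{for all }t .
\end{equation}
Otherwise, for each $k$, restart the trace at a time that violates \eqref{eq:regular}, and take a limit. In the limit $\alpha$ vanishes, and so do all activities that vanished before. This contradicts the choice of the trace.

Let $x$ be a limit point of $z(t)/t$ as $t\to\infty$. By (T1) and (T2), it is a share matrix. By \eqref{eq:regular}, a task or processor that is saturated in $x$ has no idle time at all in the trace.

Call the maximal intervals on which $W_i\notin e_i\mathbb Z$ the jobs of $\tau_i$. By (T1) and (T3), each job occupies one processor exclusively. A job on $M_j$ lasts $e_i/s_{ij}$, unless it is already in progress at time 0. Between jobs, $W_i$ is constant and $\tau_i$ uses no processor.

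Suppose that $0<x_{ij}<1$, with $\tau_i$ and $M_j$ both saturated. Then $\tau_i$ has infinitely many jobs on $M_j$ and infinitely many elsewhere. Let $t_1$ be the end of a job of $\tau_i$ on $M_j$ whose successor runs elsewhere. Let $t_2>t_1$ be the start of the next job of $\tau_i$ on $M_j$.

Since $\tau_i$ never idles, $[t_1,t_2]$ is tiled by whole jobs of $\tau_i$. So $t_2-t_1$ is a positive rational multiple of $e_i$. Since $M_j$ never idles, and runs $\tau_i$ just before $t_1$ and just after $t_2$, the same interval is tiled by whole jobs of other tasks. So $t_2-t_1$ is also a rational combination of the other costs. This contradicts genericity, and hence $x$ is loose.
\end{proof}

\subsection{Upper Bound}\label{sec:upper}

\begin{lemma}\label{lem:round}
NPH produces a valid non-preemptive schedule. If a server of rate $w$ satisfies $|V(t)-wt|\le wX$ for all $t$, then each of its tasks $\tau_i$ has response time at most $2Y+2p_i$, where $Y=X+G+(m+1)\pmax$.
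\end{lemma}

\begin{proof}
The batches of one group are disjoint and keep the order of their pieces. By \eqref{eq:G}, the batch of a piece $[a,b)$ lies in $[a,b+G)$. Edges of different groups can meet only at flexible vertices, where (P0) applies. Hence the batches at every vertex are disjoint and in order, and the schedule is valid.

For a real edge $g$ of the server, let $V_g(t)$ and $\hat V_g(t)$ be the work contained in its pieces and in its slots before time $t$. A batch starts between 0 and $G$ time units after its piece starts, and runs at the same speed. The excess of $g$ amounts to at most $w\pmax$ units of work, since $e_i\le w\pmax$ for each task of the server. Therefore
\[
V_g(t-G)\le\hat V_g(t)\le V_g(t)+w\pmax ,
\]
where $V_g=0$ at negative times. The server has at most $m$ real edges, so $\hat V=\sum_g\hat V_g$ satisfies $|\hat V(t)/w-t|\le X+G+m\pmax$.

Let $A_i(t)$ be the work contained in the slots of $\tau_i$ before $t$. Let $y$ be the key of the server's first slot that is unfinished at $t$. Then $u_iy-e_i\le A_i(t)\le u_iy$ for every task of the server. So both $A_i(t)/u_i$ and $\hat V(t)/w$ lie in $[y-\pmax,y]$, and
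\begin{equation}\label{eq:lag}
|A_i(t)-u_it|\le u_iY .
\end{equation}

By \eqref{eq:lag}, the $l$th slot of $\tau_i$ starts no earlier than $(l-1)p_i-Y$ and ends no later than $lp_i+Y$. Consider the job run in slot $l$, and let $l_0,\dots,l$ be the maximal run of used slots ending at $l$. Either $l_0=1$ or slot $l_0-1$ found no job. In both cases, the job in slot $l_0$ was released no earlier than $(l_0-2)p_i-Y$. The job in slot $l$ was then released no earlier than $(l-2)p_i-Y$, and the bound follows.
\end{proof}

It remains to choose the frequencies $\lambda$. Time spent on routes distorts the shares, and a saturated processor has no spare capacity to absorb the distortion. The next lemma cancels it exactly. For vectors $a_\pi$ indexed by placements, write $a(\lambda)=\sum_\pi\lambda_\pi a_\pi$.

\begin{lemma}\label{lem:fix}
Let $a_\pi$, $E_\pi$ and $z$ be vectors in $\mathbb R^d$, and let $\mathcal K$ be a nonempty compact convex set of probability vectors. Suppose that for every $\lambda\in\mathcal K$ there is a $\lambda'\in\mathcal K$ with $a(\lambda')=z-E(\lambda)$. Then $a(\lambda)+E(\lambda)=z$ for some probability vector $\lambda$ with at most $d+1$ nonzero entries.
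\end{lemma}

\begin{proof}
Choose $\lambda^1,\lambda^2,\ldots\in\mathcal K$ with $a(\lambda^{k+1})+E(\lambda^k)=z$. The average $\mu$ of the first $k$ terms satisfies $a(\mu)+E(\mu)=z+(a(\lambda^1)-a(\lambda^{k+1}))/k$. Take a limit point of these averages, and then apply Carath\'eodory's theorem to the vectors $a_\pi+E_\pi$.
\end{proof}

Now let $x$ be $\varepsilon$-loose. Put
\[
q=nm+n+m,\qquad L=\max\Bigl(\pmax,\ \max_{x_{ij}>0}e_i/s_{ij}\Bigr),\qquad \hat s_i=\max_j s_{ij}.
\]
If $x_{ij}=1$, then $s_{ij}=u_i$. We dedicate $M_j$ to $\tau_i$, which gives response time at most $p_i$, and remove both.

Each remaining task is its own server, and the real edges are the pairs with $x_{ij}>0$. A vertex is rigid if its load exceeds $1-\varepsilon$. By looseness, no two rigid vertices are adjacent. Attach a private flexible dummy vertex to each unsaturated rigid vertex, and extend $x$ to the new edge so that the rigid vertex has load 1. The new share is less than $\varepsilon\le1-\varepsilon$.

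Now rigid vertices have load 1, flexible vertices have load at most $1-\varepsilon$, and there are at most $q$ edges. Thus $G=qL$ satisfies \eqref{eq:G}. Call an edge $g$ \emph{thick} if $x_g\ge\varepsilon/q$.

The next lemma uses the known principle that a surplus in Hall's condition makes matchings reconfigurable; see~\cite{Wd} for a general form. We give a direct proof because we need the length of the route and the edges that it uses.

\begin{lemma}\label{lem:route}
There is a home placement from which every placement $\pi$ can be reached in at most $3q^2$ moves, using only thick edges and edges of $\pi$.
\end{lemma}

\begin{proof}
Let $A$ be a nonempty set of rigid vertices, and let $\Gamma(A)$ be its set of neighbors along thick edges. The other edges have total share less than $\varepsilon$, so
\[
(1-\varepsilon)|\Gamma(A)|>|A|-\varepsilon\ge(1-\varepsilon)|A| .
\]
Hence $|\Gamma(A)|>|A|$. By Hall's theorem, the rigid vertices can be matched along thick edges. Let this matching be the home placement.

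We bring the rigid vertices to their partners in $\pi$ in phases. Let $\mu$ be the current placement, and call a rigid vertex $v$ \emph{misplaced} if $\mu(v)\ne\pi(v)$. If $\pi(v)$ is unmatched for some misplaced $v$, move $v$ there. Otherwise $v\mapsto\mu^{-1}(\pi(v))$ permutes the misplaced vertices. Let $C$ be a cycle of this permutation.

Draw an arc $v\to v'$ between rigid vertices when a thick edge joins $v$ to $\mu(v')$. Let $A$ be the set reachable from $C$. Since $|\Gamma(A)|>|A|$, some vertex of $A$ has a thick edge to an unmatched vertex $f$. Take a shortest path $v_0\to\dots\to v_t$ from $C$ to such a vertex. Only $v_0$ lies in $C$.

Move $v_t$ to $f$, and then move $v_l$ to $\mu(v_{l+1})$ for $l=t-1,\dots,0$. This frees $\mu(v_0)$. The vertices of $C$ can now move to their partners in $\pi$ one after another, with $v_0$ last. Finally, return $v_1,\dots,v_t$ to their partners in $\mu$, in that order.

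A phase uses at most $2t+|C|+1\le2q$ moves and reduces the number of misplaced vertices. After at most $q$ phases, add the edges of $\pi$ that have two flexible ends.
\end{proof}

\begin{lemma}\label{lem:suff}
If $x$ is $\varepsilon$-loose, then NPH can be configured so that each $\tau_i$ has response time at most $21q^5(\hat s_i/u_i)L/\varepsilon$.
\end{lemma}

\begin{proof}
Use the routes of Lemma~\ref{lem:route}, with $h=3q^2$ and $\theta=\varepsilon/q$. Then $\Lambda=6q^4L/\varepsilon$. Let $a_\pi$ be the incidence vector of $\pi$, and let $a_\pi+E_\pi$ be the time average of the incidence vectors in its round. The entries and vertex loads of $E_\pi$ lie in $[-\theta,\theta]$. Its load at a rigid vertex is 0. It vanishes on edges that are neither thick nor in $\pi$.

The bipartite matching polytope is integral. So the convex hull $P$ of the $a_\pi$ consists of the nonnegative edge vectors with load 1 at rigid vertices and load at most 1 elsewhere. In particular $x\in P$, and $\mathcal K=\{\lambda: a(\lambda)\le2x\}$ is nonempty.

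Let $\lambda\in\mathcal K$. On a thick edge $g$ we have $|E(\lambda)_g|\le\theta\le x_g$. On any other edge we have $|E(\lambda)_g|\le\theta\,a(\lambda)_g\le2\theta x_g\le x_g$. Flexible loads change by at most $\theta\le\varepsilon$. Thus $x-E(\lambda)$ lies in $P$ and is at most $2x$, so it equals $a(\lambda')$ for some $\lambda'\in\mathcal K$.

By Lemma~\ref{lem:fix}, some mixture of at most $q+1$ kinds of rounds has average exactly $x$. By (P1), Lemma~\ref{lem:round} applies with $X=(q+2)\Lambda\hat s_i/u_i$. Since $q\ge m+2\ge3$ and $\hat s_i\ge u_i$, the response time is at most $2X+4qL\le21q^5(\hat s_i/u_i)L/\varepsilon$.
\end{proof}

\subsection{The Exact Condition}\label{sec:exact}

For fixed speeds and $u$, the quantity $L$ is at most a constant times $\pmax$. Generic period vectors are dense, and so are rational ones. Lemmas~\ref{lem:nec} and~\ref{lem:suff} therefore give the main result.

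\begin{theorem}\label{thm:main}
Fix an unrelated multiprocessor with rational speeds and a utilization vector $u$.
\begin{enumerate}
\item[(a)] If $u$ is loose, then for all periods and all sporadic releases, NPH keeps response times at most $C\pmax$, where $C$ depends only on the speeds and $u$. With an $\varepsilon$-loose share matrix, the bound for $\tau_i$ is $21q^5(\hat s_i/u_i)L/\varepsilon$.
\item[(b)] If $u$ is not loose, then for every generic $p$ we have $R^*(p)=\infty$, and $R^*(p')\to\infty$ as $p'\to p$. In particular, $R^*$ is unbounded on the rational points of every nonempty open set of period vectors.
\end{enumerate}
\end{theorem}

For example, consider identical processors with affinity masks, so that $s_{ij}\in\{0,1\}$. The load of $\tau_i$ is then $u_i$. Every feasible system with all $u_i<1$ is thus loose, and non-preemptivity costs it no capacity.

For rational parameters, ``unbounded'' in part (b) cannot be strengthened to ``infinite''. A feasible rational system has a rational share matrix, which is a rational mixture of matchings. Scale the holding times of these matchings to multiples of all slot lengths, and repeat the resulting table. Then \eqref{eq:lag} holds for some finite $Y$, so response times are bounded. Part (b) shows that, when $u$ is not loose, any such guarantee must depend on the arithmetic of the periods and not just on their size.

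\section{Response Times on Uniform Multiprocessors}\label{sec:uniform}

Rescale the unit of work so that the speeds are integers $s_1\ge\dots\ge s_m\ge1$. Write $S_k=s_1+\dots+s_k$ and $S=S_m$. Order the tasks so that $u_1\ge\dots\ge u_n$, and put $u_k=0$ for $k>n$. Define the \emph{slacks}
\[
\Delta_k=S_k-(u_1+\dots+u_k),\qquad 1\le k\le m .
\]
The system is feasible exactly when all $\Delta_k\ge0$ and $\sum_iu_i\le S$~\cite{FGB}. We assume feasibility throughout this section.

\begin{definition}
Let $\kappa$ be the least number at least 1 such that $\Delta_j\le\kappa\Delta_k$ for all $j\le k\le m$. If there is no such number, let $\kappa=\infty$.
\end{definition}

Tong and Liu's requirement says that $u_k\le s_k$ for all $k\le m$. This means that the slacks are nondecreasing, that is, $\kappa=1$. The two systems of Example~1 have $\kappa=\infty$ and $\kappa=5/4$. Informally, $\Delta_j-\Delta_k$ measures how often the $k$ heaviest tasks must exchange processors, and $\Delta_k$ is the capacity available to pay for the exchanges.

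\subsection{Lower Bound}

Let $D$ be the least common multiple of the speeds, and let $c=1/(24m^6Ds_1)$.

\begin{lemma}\label{lem:ulower}
Let $0\le R<c(\kappa-1)-3$. There are periods with $\pmax\le2$, rational if $u$ is rational, for which every non-preemptive schedule of the periodic instance gives one of the $m$ heaviest tasks a response time greater than $R$.
\end{lemma}

\begin{proof}
Here $\kappa>1$. Choose $j<k$ with $\Delta_j>0$ and $\Delta_j/\Delta_k=\kappa$, and with $k$ as small as possible. Minimality gives $\Delta_k<\Delta_{k-1}$, so $u_k>s_k\ge1$. Also, some $\ell\le k$ satisfies
\[
\nu:=u_\ell-s_\ell\ge(\Delta_j-\Delta_k)/m>0 .
\]
Put $H=\lceil2s_1(R+3)/\nu\rceil$ and $\eta=1/(2k^3DH)$. Since $\nu\le s_1$, we have $2(R+3)\le H\le3s_1(R+3)/\nu$. Set $e_i=1+i\eta$ for $i\le k$, and give the other tasks period 1. Then $\pmax\le2$.

Suppose that $\tau_1,\dots,\tau_k$ have response times at most $R$. Each of them then does at least $u_i(t-R-2)$ work in every interval of length $t$. Call an instant \emph{full} if these $k$ tasks run at speeds that are a rearrangement of $s_1,\dots,s_k$. At any other instant, their total speed is at most $S_k-1$. So the non-full time in $[0,t]$ is at most $\Delta_kt+O(1)$.

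Divide time into windows of length $H$, and group them into blocks of $k^2$ consecutive windows. We claim that every block has non-full time at least $1/(8k^3D)$. Suppose that a block has non-full time $z<1/(8k^3D)$.

First suppose that, in some window of this block, all full instants have the same speed vector. One of $\tau_1,\dots,\tau_\ell$ has speed at most $s_\ell$ in that vector. Counting its work gives $u_\ell(H-R-2)\le s_\ell H+s_1$. Then $\nu H\le s_1(R+3)$, which is false.

So each window of the block contains two consecutive full stretches with different speed vectors. They are separated by a closed interval, possibly a single point, which we call a \emph{gap}. At least two of the $k$ tasks change speed across the gap, and each of them completes a job in it. The block has more than $\binom k2$ odd-numbered windows. Two of these therefore have gaps with a common pair of tasks $\tau_i,\tau_{i'}$. Let $\Phi$ be the full time between these two gaps. Then $\Phi\ge H-z\ge H/2$.

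Between its two completions, $\tau_i$ runs only whole jobs. Their total duration is $ae_i/D$ for an integer $a$, and it lies in $[\Phi,\Phi+z]$. The same holds for $\tau_{i'}$ with an integer $a'$. Hence
\[
DH/4\le a,a'\le Dk^2H,\qquad |ae_i-a'e_{i'}|\le Dz<1/(8k^3).
\]
On the other hand, $ae_i-a'e_{i'}=(a-a')+(ai-a'i')\eta$, and the last term has absolute value at most $1/2$. If $a\ne a'$, the difference is at least $1/2$ in absolute value. If $a=a'$, it is at least $a\eta\ge1/(8k^3)$. This contradiction proves the claim.

The claim gives
\[
\Delta_k\ge\frac1{8k^5DH}\ge\frac{\nu}{24m^5Ds_1(R+3)}\ge\frac{c(\Delta_j-\Delta_k)}{R+3}.
\]
So $\Delta_k>0$ and $R+3\ge c(\kappa-1)$, contrary to the hypothesis.
\end{proof}

\subsection{Upper Bound}\label{sec:uupper}

Assume that $\kappa<\infty$. If $\Delta_m=0$, then $n=m$ and $u_k=s_k$ for all $k$, and each task gets its own processor. So assume that $\Delta_m>0$. Add dummy tasks of period $\pmax$ and utilization at most $1/4$ until the total utilization is $S$. They release no jobs, and $\Delta_k$ and $\kappa$ still refer to the original tasks. For a vector $v$, write $v[A]=\sum_{i\in A}v_i$.

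\begin{lemma}\label{lem:servers}
The tasks can be partitioned into $N$ servers of rates $w_1,\dots,w_N$, with $m<N\le4S+1$, so that the numbers $d_k=S_k-(w_1+\dots+w_k)$ satisfy the following.
\begin{enumerate}
\item[(i)] $0\le d_j\le\kappa d_k$ for $j\le k\le m$.
\item[(ii)] If $1\le|A|\le m$ and $k=\min(\max A,m)$, then $S_{|A|}-w[A]\ge d_k/(2m)$.
\item[(iii)] Every rate is at least $1/(8m)$, with one possible exception. In that case $N=m+1$, servers $1,\dots,m$ are the $m$ heaviest tasks, and the exceptional rate is $w_N=d_m=\Delta_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each task of utilization above $1/4$ is its own server. Pack the others greedily into servers with rates in $(1/4,1/2]$, leaving at most one server of smaller rate. Then $N\le4S+1$. Sort the servers by decreasing rate, and put $d_0=0$ and $w_i=0$ for $i>N$.

Let $b$ be the number of tasks of utilization above $1/2$. For $k\le m$, we have $d_k=\Delta_k$ if $k\le b$, and $d_k\ge d_{k-1}+1/2$ if $k>b$. This gives (i). It also gives $d_m>0$, and hence $N>m$.

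For (ii), let $a=|A|$, so that $a\le k$. Then $S_a-w[A]\ge d_{a-1}+s_a-w_k$, while
\[
0\le d_k=d_{a-1}+\sum_{i=a}^k(s_i-w_i)\le(k-a+1)(d_{a-1}+s_a-w_k).
\]
So $S_a-w[A]\ge d_k/m$.

Finally, suppose that $w_N<1/(8m)$. If $N=m+1$, then $d_m=w_N<1/2$ forces $b\ge m$, which is the exception in (iii). If $N\ge m+2$, merge server $N$ into server $N-1$, without sorting again. This leaves $d_1,\dots,d_m$ unchanged. It affects only sets with $k=m$, and raises their rate by less than $1/(8m)$. Since $d_m\ge w_{m+1}>1/4$, this is less than $d_m/(2m)$, so (ii) still holds.
\end{proof}

\begin{lemma}\label{lem:uupper}
NPH can be configured so that the tasks of each server $i$ have response time $O(m^3S^4\kappa\,\pmax/w_i)$.
\end{lemma}

\begin{proof}
Join every server to every processor. Processors are rigid and servers are flexible. A slot of server $i$ has length at most $w_i\pmax$, so $G=S\pmax$ satisfies \eqref{eq:G}. The home placement puts server $j$ on $M_j$ for $j\le m$.

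Let $a_\pi\in\mathbb R^N$ list the speeds of the servers in $\pi$, with 0 for unplaced servers. By Rado's theorem~\cite{Rado}, the convex hull of these vectors is
\[
P=\Bigl\{v\ge0:\ \sum_iv_i=S,\ \ v[A]\le S_{|A|}\text{ for }1\le|A|\le m\Bigr\}.
\]
By Lemma~\ref{lem:servers}, $w\in P$.

The \emph{level} of $\pi$ is the least $r\le m$ for which server $r$ does not have speed $s_r$, or $m+1$ if there is none. We use only placements in which the servers below the level are on their home processors. This loses no vector $a_\pi$, because processors of equal speed can be permuted. A placement of level $r\le m$ gives servers $1,\dots,r$ total speed at most $S_r-1$, and no placement gives them more than $S_r$. Hence, for every probability vector $\lambda$,
\begin{equation}\label{eq:level}
\sum_{\pi\text{ of level }r}\lambda_\pi\ \le\ S_r-a(\lambda)[\{1,\dots,r\}] .
\end{equation}

The route to a placement of level $r$ treats $M_r,\dots,M_m$ in order. If the server wanted on $M_j$ is on a later processor, first replace it there by an unplaced server, which exists because $N>m$. Then put it on $M_j$, unless it is already there. So $h=2m$ suffices, and servers $1,\dots,r-1$ are never disturbed.

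Take $\theta=1/(8m^2S\kappa)$, so that $\Lambda=32m^3S^2\kappa\,\pmax$. Let $a_\pi+E_\pi$ be the average speed vector in the round of $\pi$. The entries of $E_\pi$ sum to 0 and vanish below the level of $\pi$. For the home placement, $E_\pi=0$. For every set $A$, we have $|E_\pi[A]|\le\theta S$.

Let $\mathcal K$ consist of the $\lambda$ that give each level $r\le m$ total weight at most $2d_r$. By \eqref{eq:level}, it contains every $\lambda$ with $a(\lambda)=w$, so it is nonempty. Let $\lambda\in\mathcal K$, and let $A$ and $k$ be as in Lemma~\ref{lem:servers}(ii). Only levels up to $k$ contribute to $E(\lambda)[A]$, so
\begin{equation}\label{eq:err}
|E(\lambda)[A]|\le\theta S\sum_{r\le k}2d_r\le2\theta Sm\kappa\,d_k=\frac{d_k}{4m}.
\end{equation}

Put $v=w-E(\lambda)$. Its entries sum to $S$. By \eqref{eq:err} and (ii), it satisfies the set constraints of $P$. It is also nonnegative. Indeed, $|E(\lambda)_i|\le\theta S\le1/(8m)$, and for an exceptional server $|E(\lambda)_N|=|E(\lambda)[\{1,\dots,m\}]|\le d_m=w_N$. So $v=a(\lambda')$ for some $\lambda'$. By \eqref{eq:level} and \eqref{eq:err}, $\lambda'\in\mathcal K$.

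Lemma~\ref{lem:fix} now gives a mixture of at most $N+1$ kinds of rounds with average speed vector $w$. By (P1), Lemma~\ref{lem:round} applies with $X=(N+2)\Lambda s_1/w_i$. As $N=O(S)$ and $w_i\le s_1\le S$, the bound follows.
\end{proof}

\subsection{Determining the Response Time}

\begin{theorem}\label{thm:uniform}
Fix a uniform multiprocessor with integer speeds of sum $S$, and a feasible utilization vector $u$.
\begin{enumerate}
\item[(a)] If $\kappa<\infty$, then for all periods NPH gives each of the $m$ heaviest tasks response time $O(m^4S^4\kappa\,\pmax)$, with an absolute constant. Any other task meets this bound divided by $\min(1,\Delta_m)$.
\item[(b)] For every $R$ with $0\le R<c(\kappa-1)-3$, there are periods with $\pmax\le2$ for which no non-preemptive scheduler keeps the response times of the $m$ heaviest tasks at most $R$. Here $c>0$ depends only on the speeds.
\item[(c)] The vector $u$ is loose if and only if $\kappa<\infty$. Equivalently, whenever $\Delta_k=0$, we have $u_i=s_i$ for all $i\le k$.
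\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:servers}(iii) and Lemma~\ref{lem:uupper}. Part (b) is Lemma~\ref{lem:ulower}. If $\kappa<\infty$, then (a) and Theorem~\ref{thm:main}(b) show that $u$ is loose. If $\kappa=\infty$, then (b) and Theorem~\ref{thm:main}(a) show that it is not.
\end{proof}

\section{Conclusion}\label{sec:concl}

On a heterogeneous multiprocessor with rational speeds, a utilization vector can be supported non-preemptively for all real periods exactly when it is loose. Fully loaded processors are no obstacle, provided that the tasks sharing them can sometimes rest. On uniform multiprocessors, the price in response time is governed by $\kappa$.

Some quantitative questions remain. The constants in Theorems~\ref{thm:main} and~\ref{thm:uniform} are too large for practical use, and we have not evaluated NPH experimentally. Its frequencies solve a linear program with one variable per placement, and we do not claim that they can be found in polynomial time. We also have no matching lower bound for the factor $1/\Delta_m$ that Theorem~\ref{thm:uniform}(a) allows for the lighter tasks.

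\section*{Appendix A: A Bound Independent of the Platform}

On a uniform multiprocessor, define the \emph{load} of the system as
\[
\rho=\max_{k\le n}\ \frac{u_1+\dots+u_k}{S_{\min(k,m)}} .
\]
The system is feasible exactly when $\rho\le1$. For $\rho<1$, a much smaller bound than that of Theorem~\ref{thm:uniform} is often available. We adapt the splicing construction of Gonzalez and Sahni~\cite{GS}, charging each cut for the job that it may destroy.

\begin{theorem}\label{thm:load}
On any uniform multiprocessor, a system of load $\rho<1$ can be scheduled online and non-preemptively with response times at most $6\rho\,\pmax/(1-\rho)$. As $\rho\to1$, this is optimal up to a constant factor, already for two tasks on speeds 3 and 1.
\end{theorem}

\begin{proof}
Let $F=3\rho\,\pmax/(1-\rho)$, so that $\rho(F+3\pmax)=F$. Put $\delta_i=u_i\pmax$ and $b_i=u_i(F+3\pmax)$. Both sequences are nonincreasing.

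A \emph{lane} is a partition of $[0,F)$ into finitely many intervals, each labelled by a processor. The work of an interval is its length times the speed of its processor. The \emph{$\delta$-value} of a lane is the work of its first interval, plus the sum of $\max(0,\text{work}-\delta)$ over its other intervals. Cutting one interval in two lowers the value by at most $\delta$. Start with one single-interval lane per processor, and an unlimited supply of lanes of speed 0.

We assign lanes to $\tau_1,\dots,\tau_n$ in order. Before step $i$, let $c_1\ge c_2\ge\cdots$ be the $\delta_i$-values of the unassigned lanes. We maintain the invariant
\begin{equation}\label{eq:inv}
b_i+\dots+b_{i+k-1}\le c_1+\dots+c_k\qquad(1\le k\le n-i+1).
\end{equation}
It holds for $i=1$ by the choice of $F$.

In step $i$, choose $j$ with $c_j\ge b_i>c_{j+1}$. If $c_{j+1}\ge b_i-2\delta_i$, give lane $j+1$ to $\tau_i$ and keep lane $j$. Otherwise, for $0<t<F$, cut both lanes at $t$ and exchange their parts after $t$. The value of the new lane that begins as lane $j$ is continuous in $t$. It tends to at most $c_{j+1}$ as $t\to0$, and to $c_j$ as $t\to F$. Choose $t$ so that it equals $b_i-2\delta_i$. Give this lane to $\tau_i$ and keep the other.

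In both cases, the lane kept has value at least $c_j+c_{j+1}-b_i$. For $k<j$, the next invariant holds because $c_1,\dots,c_k\ge b_i$. For $k\ge j$, it follows from \eqref{eq:inv} with $k+1$ terms. Replacing $\delta_i$ by $\delta_{i+1}$ can only raise values. Exchanges never make two lanes use one processor at the same time.

Fill each interval of the lane of $\tau_i$ with as many whole slots as fit. Each interval wastes less than $e_i\le\delta_i$ work. So the slots contain at least $b_i-3\delta_i=u_iF$ work, and there are at least $\lceil F/p_i\rceil$ of them. Repeat the table with period $F$. The jobs released in one frame all fit into the next, so response times are at most $2F$.

For optimality, take speeds 3 and 1 and $u=(2\rho,2\rho)$. This system has load $\rho$, with $\Delta_1\ge1$ and $\Delta_2=4(1-\rho)$. So $\kappa\ge1/(4(1-\rho))$, and Theorem~\ref{thm:uniform}(b) applies.
\end{proof}

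\section*{Appendix B: Testing Looseness}

On uniform multiprocessors, Theorem~\ref{thm:uniform}(c) tests looseness by sorting. On unrelated multiprocessors, the only difficulty is choosing which processors to dedicate.

\begin{theorem}
For rational input, looseness is decidable in polynomial time if $s_{ij}\ne u_i$ for all $i$ and $j$. In general, deciding it is NP-complete.
\end{theorem}

\begin{proof}
Call a share matrix \emph{strict} if no positive entry joins a saturated task to a saturated processor. Start with the polytope of all share matrices. By linear programming, find the tasks and processors that are saturated throughout it. Impose $x_{ij}=0$ for each such pair, and repeat until no new constraint arises. No strict matrix is ever removed, so we reject if the polytope becomes empty. Otherwise, a point in its relative interior is strict.

If $s_{ij}\ne u_i$ for all $i$ and $j$, then no share equals 1, and loose means strict. In general, one can guess the entries equal to 1, remove their rows and columns, and run the same test. So the problem is in NP.

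For hardness, take a \textsc{Partition} instance of positive integers $c_1,\dots,c_r$ with sum $2C$ and all $c_l\le C$. Create processors $A,A'$ and $B_l,B'_l$ for $l\le r$. For each $l$, create five tasks of utilization 1:
\begin{itemize}
\item a \emph{selector}, with speed 1 on $B_l$ and on $B'_l$;
\item two \emph{helpers}, with speed 2 on $B_l$ and speed $2C/c_l$ on $A$;
\item two more helpers, with speed 2 on $B'_l$ and speed $2C/c_l$ on $A'$.
\end{itemize}
All other speeds are 0.

Each selector is saturated. If it has share $y_l$ on $B_l$, then its helpers load $A$ by at least $y_lc_l/C$ and $A'$ by at least $(1-y_l)c_l/C$. These lower bounds sum to 2 over all $l$. So they are all attained, and every processor is saturated. A loose matrix must therefore have $y_l\in\{0,1\}$ and $\sum_ly_lc_l=C$. Conversely, such a vector $y$ gives a share matrix in which the selectors have integral shares and every helper has load at most $1/2$. That matrix is loose.
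\end{proof}

\end{document}
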